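\documentclass[10pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode,hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{parameterrule}{Parameter Rule}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Otil}{\widetilde{\mathcal{O}}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\row}{\mathrm{row}}
\DeclareMathOperator{\proj}{proj}

\title{A Randomized Interior-Point Algorithm with Near-Optimal Gradient Complexity for Smooth Bound-Constrained Optimization}
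\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An interior-point algorithm is presented for minimizing an average of $N$ smooth, possibly nonconvex functions subject to bounds. If the first and second partial derivatives are Lipschitz continuous, it reduces the KKT residual to $\eps$ in the $\infty$-norm with $\Otil(N+N^{2/3}\eps^{-5/3})$ stochastic gradients. For quadratic objectives the count is $\Otil(N+N^{2/3}\eps^{-4/3})$. These counts do not involve the barrier parameter, and the dimension enters only through a logarithm. Lower bounds show that both are optimal for this problem class among all randomized algorithms, up to logarithmic factors. By contrast, the complexity of deterministic algorithms is $\Theta(N\eps^{-2})$, even for quadratics in dimension polynomial in $N$ and $1/\eps$. Thus, randomness yields a polynomial saving even when $N=1$ and all gradients are exact.
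\end{abstract}

\section{Introduction}

Interior-point methods underlie some of the most successful software for nonlinear optimization~\cite{WB}, and there is a growing effort to make them work with stochastic gradients. Curtis, Kungurtsev, Robinson, and Wang~\cite{CKRW} proposed such a method for nonconvex bound-constrained problems and proved that the gradient of the barrier-augmented objective vanishes along a subsequence almost surely. Later work treats nonlinear and conic constraints~\cite{CJW,FKNDL,HD}. The experiments in~\cite{CKRW} concern averages of smooth losses over a box, with stationarity measured in the $\infty$-norm. They indicate that an interior-point method can make better use of a budget of gradients than a projection-based method can. This raises two questions. Can such an advantage be proved? How many gradients does this task require?

The known complexity results leave these questions open. Projected gradient methods need $\Ocal(\eps^{-2})$ gradients to reach accuracy $\eps$. For an average of $N$ functions, variance reduction gives $\Ocal(N+N^{1/2}\eps^{-2})$ component gradients~\cite{SPIDER,ProxSARAH}. Without constraints, a Lipschitz Hessian permits the rates $\Ocal(\eps^{-7/4})$~\cite{CDHS17,LL} and $\Otil(N\eps^{-3/2}+N^{3/4}\eps^{-7/4})$~\cite{AABHM}. For the 2-norm, the exponent $7/4$ is optimal for deterministic~\cite{Zhou} and randomized~\cite{Zhang} algorithms, unless one pays a price in the dimension~\cite{JMP}. Constraints can restore the exponent $2$ despite higher-order smoothness~\cite{Barrier}. For bound constraints in dimension $n$, O'Neill and Wright~\cite{OW} meet a scaled $\infty$-norm criterion with $\Otil(n\eps^{-3/4}+\eps^{-7/4})$ gradients and Hessian-vector products. Xie and Wright~\cite{XW} use $\Otil(\eps^{-7/4})$, with tolerance $\eps^{3/4}$ for the sign conditions near the bounds. (These two methods also certify second-order conditions.)

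In this paper, we determine the complexity of the $\infty$-norm problem up to logarithmic factors. The exponent is $5/3$, and it can be reached only by using randomness. The underlying observation is simple. About $\eta^{-2}\log n$ random gradient differences determine \emph{every entry} of the Hessian to accuracy $\eta$, with no sparsity or rank assumption. Such an estimate may be useless in the spectral norm. However, it predicts the gradient to accuracy $\eps$ in the $\infty$-norm along any path of 1-norm length $\eps/\eta$, and a coordinate method reaches an $\eps$-stationary point along a path of 1-norm length $\Ocal(1/\eps)$.

\subsection{Contributions}

Let $L$ and $\rho$ be Lipschitz constants for the first and second partial derivatives of the $N$ component functions, let $\Delta$ bound the initial optimality gap, and define
\begin{equation}\label{eq.DJ}
D:=\frac{NL\Delta}{\eps^2}\quad\text{and}\quad J:=1+\frac{\rho\Delta}{L\eps}.
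\end{equation}
The quantity that governs our results is
\[
D^{2/3}J^{1/3}=\Theta\Big(N^{2/3}\big((L\Delta)^{2/3}\eps^{-4/3}+(L\rho)^{1/3}\Delta\,\eps^{-5/3}\big)\Big).
\]
\begin{enumerate}[label=(\roman*),leftmargin=24pt]
\item We give an interior-point algorithm that makes the gradient of the barrier-augmented objective at most $\eps$ in the $\infty$-norm with $\Otil(N+D^{2/3}J^{1/3})$ component gradients, for any barrier parameter (Theorem~\ref{th.upper}). With barrier parameter zero, it returns an $\eps$-KKT point with exact complementarity. We know of no earlier gradient method for Lipschitz Hessians with an exponent below $7/4$ and logarithmic dependence on $n$, even without constraints.
\item We prove that every randomized algorithm needs $D^{2/3}J^{1/3}$ component gradients, up to a polylogarithmic factor (Theorem~\ref{th.random}). Up to such a factor, this holds throughout the range in which $D^{2/3}J^{1/3}$ is smaller than the variance-reduction bound $N^{1/2}L\Delta\eps^{-2}$.
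\item We prove that the deterministic complexity is $\Theta(D)$, already for quadratics (Corollary~\ref{co.det} and Theorem~\ref{th.det}). The exponent $2$ is in line with~\cite{Barrier}. What matters here is that it holds on a box, in the $\infty$-norm, and in polynomial dimension, so that it separates deterministic from randomized algorithms.
\item For an expectation whose sampled gradients have error at most $\sigma_\infty$ in the $\infty$-norm, as in~\cite{CKRW}, the upper bound holds with $\sigma_\infty^2/\eps^2$ in place of $N$ (Theorem~\ref{th.online}).
\end{enumerate}

Our results have limitations. They count gradient evaluations, not arithmetic operations, and we report no experiments. They assume more smoothness than~\cite{CKRW}, and they require that a sampled function can be differentiated at several points. They give no improvement for the 2-norm of the residual. Finally, our upper bounds and the deterministic lower bound hold under the usual spectral-norm smoothness conditions, but the randomized lower bound uses the larger class in Assumption~\ref{ass.f}.

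Several of our tools are borrowed. Entrywise estimation with random signs comes from sketching and matrix probing~\cite{BKS,CCF}, and sketches with $\infty$-norm guarantees have been used to speed up the linear algebra of convex interior-point methods~\cite{LSZ}. Recursive Hessian estimators appear in~\cite{ZG}, propagation of gradients by Hessian-vector products in~\cite{ACDFSS}, and greedy coordinate steps for separable terms in~\cite{TY}. Reuse of learned curvature also drives~\cite{DCJ,JMP,KOS}. The lower bounds draw on chain constructions~\cite{CDHS20}, the finite-sum adversary of~\cite{WS}, and the truncated likelihood ratios of~\cite{SER}. Query lower bounds for a single planted structure appear in~\cite{RWYZ}.

\subsection{Notation}

We write $[n]:=\{1,\dots,n\}$, $e_i$ for a coordinate vector, $\ones$ for a vector of ones, and $\partial_i$ for a partial derivative. For a matrix, $\|\cdot\|_2$ is the spectral norm, $\|\cdot\|_{\max}$ is the largest absolute entry, and $\|\cdot\|_{\row}$ is the largest 2-norm of a row. The symbol $\Otil$ hides powers of $\log(3nD/\zeta)$, where $\zeta$ is a failure probability. An \emph{evaluation} is the computation of the gradient of one component function at one point.

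\subsection{Organization}

Section~\ref{sec.algorithm} states the problem and the algorithm, and Section~\ref{sec.analysis} proves the upper bounds. Section~\ref{sec.lower} proves the lower bounds. Section~\ref{sec.conclusion} concludes.

\section{Algorithm}\label{sec.algorithm}

Let $\Bcal:=\{x\in\R^n:l\le x\le u\}$, where $-\infty\le l_i<u_i\le\infty$ for all $i\in[n]$. We consider
\begin{equation}\label{prob}
\min_{x\in\Bcal}\ f(x),\quad\text{where}\quad f:=\frac1N\sum_{\nu=1}^Nf_\nu.
\end{equation}
The case $N=1$ is that of exact gradients. For a barrier parameter $\mu>0$, let $\Dcal$ be the interior of $\Bcal$ and define
\[
b(x):=-\mu\sum_{i:\,l_i>-\infty}\log(x_i-l_i)-\mu\sum_{i:\,u_i<\infty}\log(u_i-x_i)\quad\text{and}\quad\phi:=f+b.
\]
We also allow $\mu=0$, in which case $\Dcal:=\Bcal$ and $b:=0$.

\begin{assumption}\label{ass.f}
Each $f_\nu$ is twice continuously differentiable on an open set containing $\Bcal$. There are $L>0$ and $\rho\ge0$ such that, for all $\nu$, all $i,j\in[n]$, and all $x,x'\in\Bcal$,
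\[
|\partial_if_\nu(x)-\partial_if_\nu(x')|\le L\|x-x'\|_2\quad\text{and}\quad
|\partial_i\partial_jf_\nu(x)-\partial_i\partial_jf_\nu(x')|\le\rho\|x-x'\|_2.
\]
The initial point $x_1\in\Dcal$ satisfies $\phi(x_1)-\inf_{\Dcal}\phi\le\Delta$.
\end{assumption}

The smoothness conditions hold if $\nabla f_\nu$ is $L$-Lipschitz and $\nabla^2f_\nu$ is $\rho$-Lipschitz in the usual Euclidean sense. If $\Bcal$ is bounded and $x_1$ is its center, then $x_1$ minimizes $b$, so $\Delta=f(x_1)-\inf_\Bcal f$ is valid for every $\mu$. Throughout, the tolerance $\eps>0$ satisfies $\eps^2\le L\Delta$ and $\rho\eps\le L^2$. Hence, $D\ge1$ and $J\le2D$.

Call $d\in\{\pm e_1,\dots,\pm e_n\}$ \emph{available} at $x\in\Dcal$ if $x+\alpha d\in\Dcal$ for some $\alpha>0$. Our stationarity measure is
\[
r_\mu(x):=\max\big(\{0\}\cup\{-\nabla\phi(x)^Td:\ d\text{ is available at }x\}\big).
\]
For $\mu>0$, this is $\|\nabla\phi(x)\|_\infty$. For $\mu=0$, it is the Karush--Kuhn--Tucker (KKT) residual
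\[
r_0(x)=\min\{\|\nabla f(x)-y+z\|_\infty:\ 0\le(x-l)\perp y\ge0,\ \ 0\le(u-x)\perp z\ge0\},
\]
so $r_0(x)\le\eps$ is the usual notion of an $\eps$-KKT point on a box~\cite{FGHS}. The measure also controls the quantity reported in~\cite{CKRW}, since
\[
\|\proj_\Bcal(x-\nabla f(x))-x\|_\infty\le r_\mu(x)+\sqrt\mu.
\]
Indeed, if $\partial_if(x)>0$ and $a:=x_i-l_i>0$, then the $i$th entry on the left has magnitude $\min\{a,\partial_if(x)\}\le\min\{a,r_\mu(x)+\mu/a\}$. The other cases are symmetric or trivial.

The algorithm learns curvature from gradient differences taken in the inner neighborhoods $\Ncal(\theta):=\{x:l+\theta\ones\le x\le u-\theta\ones\}$ of~\cite{CKRW}. For a small $\tau>0$, a point $x\in\Bcal$, and $s\in\{-1,1\}^n$, define the \emph{probe}
\[
p_\nu(x,s):=\frac{\nabla f_\nu(\tilde x+\tau s)-\nabla f_\nu(\tilde x-\tau s)}{2\tau},\quad\text{where}\quad\tilde x:=\proj_{\Ncal(2\tau)}(x).
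\]
A \emph{random pair} $(\nu,s)$ is drawn uniformly from $[N]\times\{-1,1\}^n$, independently of the past.

Algorithm~\ref{alg} maintains estimates $g$ of $\nabla f$ and $H$ of $\nabla^2f$, and it treats the barrier exactly. Its evaluations are scheduled by the distance $t_k$ traveled so far. The nonnegative integer multiples of two prescribed lengths, $R$ and $\delta$, are called \emph{checkpoints}. (If $\delta=\infty$, its only multiple is $0$.) Between checkpoints, the algorithm takes steps without making any evaluations.

\begin{algorithm}[ht]
\caption{IPM with an Entrywise Hessian Estimate}\label{alg}
\begin{algorithmic}[1]
\Require $\mu\ge0$; $x_1\in\Dcal$; $\eps>0$; and $(q,\delta,R,\tau)$ from Parameter Rule~\ref{pr}
\State set $t_1\gets0$
\For{$k=1,2,\dots$}
\State \textbf{if} $t_k>8\Delta/\eps$ \textbf{then} stop with failure
\State \textbf{if} $t_k$ is a multiple of $R$ \textbf{then} set $g\gets\nabla f(x_k)$\label{line.refresh}
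\If{$t_k$ is a multiple of $q\delta$}
\State draw $q$ random pairs; set $H\gets\frac1q\sum_{j=1}^qp_{\nu_j}(x_k,s_j)s_j^T$ and $\bar x\gets x_k$\label{line.rebuild}
\ElsIf{$t_k$ is a multiple of $\delta$}
\State draw one random pair; set $H\gets H+(p_\nu(x_k,s)-p_\nu(\bar x,s))s^T$ and $\bar x\gets x_k$\label{line.update}
\EndIf
\State choose $d_k$ available at $x_k$ with $-(g+\nabla b(x_k))^Td_k>\frac34\eps$; \textbf{if} none exists \textbf{then return} $x_k$\label{line.stop}
\State set $\bar\alpha_k\gets\min\{\eps/(4L),\ t^+-t_k\}$, where $t^+$ is the least checkpoint greater than $t_k$
\State set $\alpha_k\gets\max\{\alpha\in(0,\bar\alpha_k]:\ x_k+\alpha d_k\in\Dcal,\ -(g+\nabla b(x_k+\alpha d_k))^Td_k\ge\frac12\eps\}$\label{line.step}
\State set $x_{k+1}\gets x_k+\alpha_kd_k$, \ $g\gets g+\alpha_kHd_k$, \ and \ $t_{k+1}\gets t_k+\alpha_k$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{remark}
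The maximum in line~\ref{line.step} exists. For $\mu=0$, it is a ratio test. For $\mu>0$, the tested quantity is continuous and nonincreasing in $\alpha$, and it tends to $-\infty$ at a bound. The matrix $H$ need not be formed, since it is a sum of fewer than $2q$ rank-one terms. An iteration therefore costs $\Ocal(nq)$ arithmetic operations in addition to any evaluations.
\end{remark}

\section{Convergence Analyses}\label{sec.analysis}

\subsection{Preliminary Results}

Our first lemma converts Assumption~\ref{ass.f} into bounds on the rows of the Hessians.

\begin{lemma}\label{lem.rows}
For all $\nu$, all $x,x'\in\Bcal$, all $s\in\{-1,1\}^n$, and $0<4\tau<\min_i(u_i-l_i)$,
\begin{gather*}
\|\nabla^2f_\nu(x)\|_{\row}\le L,\qquad\|\nabla^2f_\nu(x)-\nabla^2f_\nu(x')\|_{\row}\le\rho\|x-x'\|_1,\\
\text{and}\quad\|p_\nu(x,s)-\nabla^2f_\nu(x)s\|_\infty\le3\rho\tau n^{3/2}.
\end{gather*}
\end{lemma}
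\begin{proof}
By continuity, it suffices to prove the first two bounds at interior points. The $i$th row of $\nabla^2f_\nu$ is the gradient of the $L$-Lipschitz function $\partial_if_\nu$, which gives the first. For the second, suppose that $x'=x+ae_j$. The function
\[
y\mapsto\partial_if_\nu(y+ae_j)-\partial_if_\nu(y)=\int_0^a\partial_j\partial_if_\nu(y+te_j)\,dt
\]
is $\rho|a|$-Lipschitz near $x$, and its gradient at $x$ is the $i$th row of $\nabla^2f_\nu(x')-\nabla^2f_\nu(x)$. The general case follows by changing one coordinate at a time. Finally, $p_\nu(x,s)$ is the mean of $\nabla^2f_\nu(\tilde x+t\tau s)s$ over $t\in[-1,1]$. Since $\|\tilde x+t\tau s-x\|_1\le3n\tau$ and $\|s\|_2=\sqrt n$, the third bound follows from the second.
\end{proof}

The following rule balances the cost of the probes against that of the full gradients.

\begin{parameterrule}\label{pr}
Given $\zeta\in(0,1)$, and with $D$ and $J$ from \eqref{eq.DJ}, the algorithm uses
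\[
q:=\big\lceil(D/J)^{2/3}\big\rceil,\quad\Lambda:=\log\frac{18n^2qJ}{\zeta},\quad\eta:=5L\sqrt{\frac\Lambda q},\quad R:=\frac{\eps}{8\eta},\quad\delta:=\frac{L}{\rho q},
\]
and any $\tau>0$ with $4\tau<\min_i(u_i-l_i)$ and $6\rho\tau n^{3/2}q^2\le L$. If $\rho=0$, then $\delta:=\infty$.
\end{parameterrule}

We next show that $H$ is accurate entry by entry along the whole path, even though the path depends on the probes.

\begin{lemma}\label{lem.hessian}
With probability at least $1-\zeta$, the matrix $H$ used in each step $k$ satisfies
\begin{equation}\label{eq.H}
\|H-\nabla^2f(x)\|_{\max}\le\eta\quad\text{for all }x\in[x_k,x_{k+1}].
\end{equation}
\end{lemma}
\begin{proof}
The interval $[0,8\Delta/\eps]$ contains at most $1+8q(J-1)\le9qJ$ multiples of $\delta$. Fix one of them, and consider $H$ and $\bar x$ just after it is processed. Let $\widehat H$ be obtained from $H$ by replacing each probe $p_\nu(x,s)$ with $\nabla^2f_\nu(x)s$, keeping the same points and random pairs. By Lemma~\ref{lem.rows},
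\[
\|H-\widehat H\|_{\max}\le2q\cdot3\rho\tau n^{3/2}\le L/q.
\]

The matrix $\widehat H$ is a sum of fewer than $2q$ terms $A_\nu ss^T$, each with a fresh random pair. Here $A_\nu=\frac1q\nabla^2f_\nu(x_k)$ in line~\ref{line.rebuild}, and $A_\nu=\nabla^2f_\nu(x_k)-\nabla^2f_\nu(\bar x)$ in line~\ref{line.update}. In both cases, the family $\{A_\nu\}$ is determined before the pair is drawn, and $\|A_\nu\|_{\row}\le L/q$ by Lemma~\ref{lem.rows}. The conditional means of these terms telescope to $\nabla^2f(\bar x)$. Hence, entry $(i,j)$ of $\widehat H-\nabla^2f(\bar x)$ is a sum of martingale differences of the form
\[
\big([A_\nu]_{ij}-\E_\nu[A_\nu]_{ij}\big)+\sum_{j'\ne j}[A_\nu]_{ij'}s_{j'}s_j.
\]
(We use zero for any term that the run never reaches.)

The first part is sub-Gaussian with variance proxy $(L/q)^2$, by Hoeffding's lemma. Given $\nu$, so is the second, because the products $s_{j'}s_j$ with $j'\ne j$ are independent random signs. The whole sum thus has variance proxy $4L^2/q$, and its magnitude exceeds $3L\sqrt{\Lambda/q}$ with probability at most $2e^{-\Lambda}$. A union bound over entries and multiples of $\delta$ gives total failure probability at most $18n^2qJe^{-\Lambda}=\zeta$.

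Until the next multiple of $\delta$, the path stays within 1-norm distance $\delta$ of $\bar x$, so each entry of $\nabla^2f$ changes by at most $L/q$. The three errors sum to at most $3L\sqrt{\Lambda/q}+2L/q\le\eta$.
\end{proof}

The next lemma shows that an accurate $H$ ensures a decrease in $\phi$ proportional to the distance traveled. It permits an error in line~\ref{line.refresh}, which we use in Section~\ref{sec.online}.

\begin{lemma}\label{lem.decrease}
Consider a run in which \eqref{eq.H} always holds, $R=\eps/(8\eta)$, and line~\ref{line.refresh} always yields $\|g-\nabla f(x_k)\|_\infty\le\eps/8$. Then each step satisfies $\phi(x_{k+1})\le\phi(x_k)-\eps\alpha_k/8$, and after finitely many steps the algorithm returns $x_k$ with $r_\mu(x_k)\le\eps$.
\end{lemma}
\begin{proof}
Since $\|d_k\|_1=1$, it follows from \eqref{eq.H} that
\[
\|\nabla f(x_{k+1})-\nabla f(x_k)-\alpha_kHd_k\|_\infty\le\eta\alpha_k.
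\]
The steps taken since the last execution of line~\ref{line.refresh} have total length less than $R$. Thus, whenever line~\ref{line.stop} is reached,
\begin{equation}\label{eq.g}
\|g-\nabla f(x_k)\|_\infty\le\eps/8+\eta R=\eps/4.
\end{equation}
In particular, a returned point has $r_\mu(x_k)\le\eps$.

By convexity of $b$, the inequality in line~\ref{line.step} holds for all $\alpha\in[0,\alpha_k]$. Together with \eqref{eq.g}, this gives
\[
\phi(x_{k+1})-\phi(x_k)\le\int_0^{\alpha_k}\big(-\tfrac12\eps+\tfrac14\eps+L\alpha\big)\,d\alpha\le-\tfrac18\eps\alpha_k.
\]
Summing shows that $t_k\le8\Delta/\eps$ for all $k$, so the algorithm does not stop with failure.

It remains to rule out an infinite run. Since $\{t_k\}$ is bounded, only finitely many steps have $\alpha_k=\bar\alpha_k$. Consider the steps after the last of these. If $\mu=0$, each ends on a bound, so all but at most $n$ of them have length at least $\min_i(u_i-l_i)$. If $\mu>0$, each changes an entry of $\nabla b$ by at least $\eps/4$. The iterates are bounded and $\phi$ decreases, so they lie in a compact convex subset of $\Dcal$, on which $\nabla b$ is Lipschitz. The step lengths are therefore again bounded below. In either case, an infinite run contradicts the bound on $t_k$.
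\end{proof}

\subsection{Finite-Sum Setting}

We can now prove our main upper bound.

\begin{theorem}\label{th.upper}
Suppose that Assumption~\ref{ass.f} and Parameter Rule~\ref{pr} hold, with any $\mu\ge0$. Then Algorithm~\ref{alg} makes at most
\[
N+450\sqrt\Lambda\,D^{2/3}J^{1/3}
\]
evaluations, all at points of $\Dcal$. With probability at least $1-\zeta$, it returns $x\in\Dcal$ with $r_\mu(x)\le\eps$.
\end{theorem}
\begin{proof}
The second claim follows from Lemmas~\ref{lem.hessian} and~\ref{lem.decrease}. Evaluations occur only while $t_k\le8\Delta/\eps$. Line~\ref{line.refresh} therefore costs at most
\[
N\Big(1+\frac{8\Delta}{\eps R}\Big)=N+320D\sqrt{\Lambda/q}\le N+320\sqrt\Lambda\,D^{2/3}J^{1/3}
\]
evaluations in total. Line~\ref{line.rebuild} is executed at most $8J$ times at a cost of $2q$ each, and line~\ref{line.update} at most $8qJ$ times at a cost of $4$ each. Since $J\le2D$, these cost at most $48qJ\le48(D^{2/3}J^{1/3}+J)\le130D^{2/3}J^{1/3}$. The claim follows because $\Lambda\ge1$.
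\end{proof}

Omitting the probes gives a deterministic method, which Section~\ref{sec.det} shows to be optimal among deterministic methods.

\begin{corollary}\label{co.det}
Under Assumption~\ref{ass.f}, Algorithm~\ref{alg} with $H$ fixed at $0$, $\delta=\infty$, and $R=\eps/(8L)$ returns $x$ with $r_\mu(x)\le\eps$ after at most $N+64D$ evaluations.
\end{corollary}
\begin{proof}
By Lemma~\ref{lem.rows}, \eqref{eq.H} holds with $\eta=L$. Apply Lemma~\ref{lem.decrease} and count the executions of line~\ref{line.refresh}.
\end{proof}

\subsection{Expectation Setting}\label{sec.online}

Now let $\nu$ be drawn from an arbitrary distribution, so that $\nabla f$ cannot be computed exactly.

\begin{assumption}\label{ass.online}
One has $f=\E[f_\nu]$, $\nabla f=\E[\nabla f_\nu]$, and $\nabla^2f=\E[\nabla^2f_\nu]$. For some $\sigma_\infty\ge\eps$, one has $\|\nabla f_\nu(x)-\nabla f(x)\|_\infty\le\sigma_\infty$ for all $\nu$ and all $x\in\Bcal$.
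\end{assumption}

\begin{theorem}\label{th.online}
Suppose that Assumptions~\ref{ass.f} and~\ref{ass.online} hold, and use Parameter Rule~\ref{pr} with $N:=\lceil\sigma_\infty^2/\eps^2\rceil$. In line~\ref{line.refresh}, let $g$ be the mean of $\lceil128N\Lambda'\rceil$ fresh sampled gradients, where $\Lambda':=\log\big(\frac{2n}{\zeta}(1+\frac{8\Delta}{\eps R})\big)$. Then, with probability at least $1-2\zeta$, Algorithm~\ref{alg} returns $x$ with $r_\mu(x)\le\eps$. The number of evaluations is
\[
\Otil\Big(\sigma_\infty^2\eps^{-2}+(\sigma_\infty^2L\Delta)^{2/3}\eps^{-8/3}+\sigma_\infty^{4/3}(L\rho)^{1/3}\Delta\,\eps^{-3}\Big).
\]
\end{theorem}
\begin{proof}
The proof of Lemma~\ref{lem.hessian} applies to any distribution of $\nu$. By Hoeffding's inequality, an entry of a sampled mean has error greater than $\eps/8$ with conditional probability at most $2e^{-\Lambda'}$. Line~\ref{line.refresh} is executed at most $1+8\Delta/(\eps R)$ times, so the hypotheses of Lemma~\ref{lem.decrease} hold with probability at least $1-2\zeta$. The count in Theorem~\ref{th.upper} grows by a factor of $\Ocal(\Lambda')$.
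\end{proof}

\section{Obstacles for Faster Algorithms}\label{sec.lower}

In this section, an algorithm knows $\Bcal$, $x_1$, and all constants. It chooses queries $(\nu,x)\in[N]\times\R^n$ adaptively and receives both $f_\nu(x)$ and $\nabla f_\nu(x)$. The queries need not be feasible, and the other computations are unrestricted. We take $\mu=0$, and Remark~\ref{rem.mu} treats small $\mu>0$.

We construct functions $F_\nu$, with average $F$, for the tolerance $1$ and the initial point $0$. Suppose that they satisfy Assumption~\ref{ass.f} with constants $(L_0,\rho_0,\Delta_0)$. Set $\beta:=\eps L_0/L$ and $f_\nu(x):=\eps\beta F_\nu(x/\beta)$, and scale the box by $\beta$. This multiplies the residual by $\eps$, and the new problem satisfies Assumption~\ref{ass.f} with constants $(L,\rho,\Delta)$ provided that
\begin{equation}\label{eq.scale}
L_0\Delta_0\le L\Delta/\eps^2\quad\text{and}\quad\rho_0/L_0^2\le\rho\eps/L^2.
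\end{equation}

\subsection{Deterministic Algorithms}\label{sec.det}

The usual adversary rotates a hard function away from the queries, but a rotation preserves neither a box nor the $\infty$-norm. Our adversary instead perturbs a coordinate vector that is already nearly orthogonal to the queries.

\begin{theorem}\label{th.det}
Suppose that $L\Delta\ge32\eps^2$. There is a bounded box of dimension $\Ocal(D^3)$ on which every deterministic algorithm needs at least $D/128$ evaluations in the worst case to find $x$ with $r_0(x)\le\eps$. This holds even if every $f_\nu$ is quadratic with $\|\nabla^2f_\nu\|_2\le L$.
\end{theorem}
\begin{proof}
Let $M:=\lfloor L\Delta/(32\eps^2)\rfloor$, $T:=M\lceil N/2\rceil$, $K:=1024T^2$, and $\gamma:=\sqrt{T/K}\le1/32$. The box is $[0,1]^{MK}$, with its coordinates divided into $M$ blocks of size $K$. For each $j\in[M]$, we will choose an index $i_j$ in block $j$ and a vector $v_j$ supported on that block, with $\|v_j\|_2\le1$ and $\|v_j-e_{i_j}\|_2\le\gamma$. We will also choose weights $w_{j,\nu}\in[0,2]$ whose mean over $\nu$ is $1$. With $y_0:=1$, $y_j:=v_j^Tx$, and $y_{M+1}:=0$, define
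\[
F_\nu(x):=2\cdot\ones^Tx-4\sum_{j=1}^Mw_{j,\nu}\,y_{j-1}y_j.
\]
The vectors $v_j$ are orthogonal, so $\|\nabla^2F_\nu\|_2\le16$.

We claim that $r_0(x)\le1$ implies $y_M>0$. For $i$ in block $j$, one has $\partial_iF(x)=2-4(y_{j-1}+y_{j+1})v_{j,i}$. On the box, $|y_j|\le1+\gamma\sqrt K\le2\sqrt T$ for every $j$. Thus, for $i\ne i_j$, one has $\partial_iF(x)\ge2-16\gamma\sqrt T=3/2$, which forces $x_i=0$. It follows that $y_j=v_{j,i_j}x_{i_j}\in[0,1]$. If $y_{j-1}\ge1-\gamma$, then $\partial_{i_j}F(x)\le2-4(1-\gamma)^2<-1$. This forces $x_{i_j}=1$ and hence $y_j\ge1-\gamma$, so the claim follows by induction. Applying this description to a minimizer of $F$ gives $F(0)-\min F\le2M$. Therefore, \eqref{eq.scale} holds with $(L_0,\rho_0,\Delta_0)=(16,0,2M)$.

Now take an algorithm that makes fewer than $T$ queries. Count its output as a further query, pad to $T$ queries, and divide these into $M$ rounds of length $\lceil N/2\rceil$. After seeing the last query of round $j$, and before answering it, make the following choices.
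\begin{itemize}
\item Let $\Pi$ project onto the span of the block-$j$ parts of all queries so far. Since its trace is at most $T$, some index $i_j$ in the block has $\|\Pi e_{i_j}\|_2\le\gamma$. Set $v_j:=(I-\Pi)e_{i_j}$.
\item Set $w_{j,\nu}:=0$ for the components queried earlier in round $j$. At least $N/2$ components remain. Give them equal weights so that the mean is $1$.
\end{itemize}
At any query of round $j$, the completed instance has $y_j=\dots=y_M=0$. The terms with index greater than $j$ thus contribute neither value nor gradient, and term $j$ contributes only at the last query of the round. Hence, every answer is determined by choices already made. The output has $y_M=0$, so its residual exceeds $1$. Finally, $T\ge D/128$.
\end{proof}

When all components coincide, the projected-stochastic-gradient method is deterministic. The case $N=1$ of Theorem~\ref{th.det} then shows that it needs $\Omega(L\Delta\eps^{-2})$ evaluations to reach $r_0\le\eps$, whatever step sizes are prescribed.

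\subsection{Randomized Algorithms}

The preceding instance is easy for Algorithm~\ref{alg}, since random probes reveal its large Hessian entries. We now hide each link of the chain as a small, faint submatrix of a Gaussian matrix. A link becomes visible once the previous link has been found, but it is very unlikely to be found otherwise.

\paragraph{The construction.}
Fix integers $E\ge1$, $M\ge2$, and $\ell\ge C_0\log(3EMN)$, where $C_0$ is a sufficiently large absolute constant. Set
\[
m:=\ell^6,\quad\lambda:=\ell^{-2},\quad\kappa:=\lambda/16,\quad K:=4Mm^4,\quad h_j:=\max\{1,2^{j-M}M\}\ \text{ for }j\in[M].
\]
Then $h_1=1$, $h_M=M$, $h_j\le h_{j+1}\le2h_j$, and $\sum_jh_j\le3M$.

A \emph{stage} consists of $M$ layers. Layer $j$ has $mK$ variables in $[0,h_j]$, which we write as $h_j\xi_j$ with $\xi_j\in[0,1]^{mK}$. Each layer is divided into $m$ groups of size $K$, and one \emph{hidden} coordinate is chosen uniformly in each group. Let $v_j\in\{0,1\}^{mK}$ indicate the hidden coordinates of layer $j$. For $2\le j\le M$ and $\nu\in[N]$, let $W_j^\nu$ be an $mK\times mK$ matrix with centered Gaussian entries of variance $N$, and let
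\[
A_j^\nu:=W_j^\nu+\lambda v_jv_{j-1}^T.
\]
All random choices are independent, so $W_j:=\frac1N\sum_\nu W_j^\nu$ has standard Gaussian entries. Define two quadratic functions of the variables of the stage:
\[
U:=\sum_{j=1}^Mh_j\Big(3\kappa m\,\ones^T\xi_j+\tfrac\kappa2(\ones^T\xi_j)^2\Big)\quad\text{and}\quad
V_\nu:=-\lambda m\,v_1^T\xi_1-\sum_{j=2}^Mh_j\,\xi_j^TA_j^\nu\xi_{j-1}.
\]
Let $V$ be the mean of the $V_\nu$.

We use $E$ independent stages, indicated by superscripts. Fix a smooth function $\chi$ with $-8\le\chi'\le0$ that equals $1$ on $(-\infty,\frac14]$ and $0$ on $[\frac12,\infty)$. The instance is
\begin{equation}\label{eq.F}
F_\nu:=\sum_{k=1}^E\big(U^k+\psi_{k-1}V_\nu^k\big),\quad\text{where}\quad\psi_0:=1\quad\text{and}\quad\psi_k:=\chi\big(\|\xi_M^k-v_M^k\|_2^2/m\big).
\end{equation}
Thus, the hidden coordinates in the last layer of a stage act as a key that switches on the next stage. If $E=1$, every $F_\nu$ is quadratic.

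Our first lemma records the two properties of the Gaussian matrices that we need.

\begin{lemma}\label{lem.regular}
With probability at least $0.9$, the following hold in every stage, for all $j$, all $\nu$, and all $y,z\in[0,1]^{mK}$:
\begin{equation}\label{eq.regular}
|y^TW_jz|\le\sqrt\ell\,\big(\|y\|_1\|z\|_1^{1/2}+\|z\|_1\|y\|_1^{1/2}\big)\quad\text{and}\quad\|W_j^\nu\|_2\le3\sqrt{NmK}.
\end{equation}
\end{lemma}
\begin{proof}
Let $y$ and $z$ be binary vectors with $a\ge1$ and $a'\ge1$ ones. Then $y^TW_jz$ is Gaussian with variance $aa'$, so the first bound fails with probability at most $2e^{-\ell(a+a')/2}$. There are at most $(mK)^{a+a'}\le e^{\ell(a+a')/4}$ such pairs. Summing over $a$, $a'$, layers, and stages gives failure probability at most $8EMe^{-\ell/2}$. The bound extends to general $y$ and $z$ by independent randomized rounding of their entries and Jensen's inequality.

A $p\times p$ standard Gaussian matrix has spectral norm greater than $2\sqrt p+t$ with probability at most $e^{-t^2/2}$~\cite[Theorem~II.13]{DS}. Hence, the second bound fails somewhere with probability at most $EMNe^{-mK/2}$. The two probabilities sum to less than $0.1$ when $C_0$ is large.
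\end{proof}

Next, we show that every approximate KKT point reveals the last key.

\begin{lemma}\label{lem.kkt}
Suppose that \eqref{eq.regular} holds, and let $x$ be a point of the box with $r_0(x)\le1$ for $F$. Then $\|\xi_j^k\|_1\le2m$ for all $j$ and $k$, and $\|\xi_M^k-v_M^k\|_2^2\le m/4$ for all $k$.
\end{lemma}
\begin{proof}
Since $\kappa m\ge1$, a partial derivative of $F$ is at most $\kappa m$ if its variable is above the lower bound, and at least $-\kappa m$ if its variable is below the upper bound. Fix a stage $k$ and drop its superscript. The gradient of $F$ with respect to the variables of layer $j$ is
\begin{equation}\label{eq.gradF}
\kappa(3m+\|\xi_j\|_1)\ones-\psi_{k-1}(\omega_j+\pi_jv_j)+c_j(\xi_j-v_j),
\end{equation}
where
\[
\omega_j:=W_j\xi_{j-1}+\tfrac{h_{j+1}}{h_j}W_{j+1}^T\xi_{j+1}\quad\text{and}\quad
\pi_j:=\lambda v_{j-1}^T\xi_{j-1}+\lambda\tfrac{h_{j+1}}{h_j}v_{j+1}^T\xi_{j+1}.
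\]
Here $v_0^T\xi_0:=m$, and the other terms that involve layer $0$ or $M+1$ are omitted. The scalar $c_j$ is zero unless $j=M$ and $k<E$. In that case, $c_M=2\chi'(\cdot)V^{k+1}/(mM)$.

\emph{Step 1: the coordinates that are not hidden carry little mass.} We use downward induction on $k$, with the hypothesis that $c_M\ge-\kappa m$ in stage $k$. This is true for $k=E$. Let $a$ be the largest, over the layers of stage $k$, of the sum of the entries of $\xi_j$ that are not hidden. Let $j$ attain it. If coordinate $i$ is not hidden and $\xi_{j,i}>0$, then \eqref{eq.gradF} gives $\psi_{k-1}\omega_{j,i}\ge\kappa(m+a)$. Multiply by $\xi_{j,i}$ and sum over these $i$. Every layer has 1-norm at most $m+a$, so \eqref{eq.regular} yields
\[
\kappa(m+a)a\le3\sqrt\ell\,\big(a\sqrt{m+a}+(m+a)\sqrt a\big)\le6\sqrt\ell\,(m+a)\sqrt a.
\]
Thus, $a\le36\ell/\kappa^2\le m/8$ for large $C_0$, and every layer has $\|\xi_j\|_1\le2m$.

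The terms of $V^k$ that involve $\lambda$ are nonpositive. By \eqref{eq.regular}, the remaining terms have total magnitude at most $3M\cdot2\sqrt\ell\,(2m)^{3/2}\le17M\sqrt\ell\,m^{3/2}$. Consequently, stage $k-1$ has $c_M\ge-272\sqrt{\ell m}\ge-\kappa m$ for large $C_0$. This completes the induction.

\emph{Step 2: most hidden coordinates are near their upper bounds.} We use upward induction on $k$, with the hypothesis $\psi_{k-1}=1$. Let $a_j:=m-v_j^T\xi_j\in[0,m]$, so that $a_0=0$. Suppose that $a_{j-1}\le m/8$, which implies $\pi_j\ge14\kappa m$. If $i$ is hidden and $\xi_{j,i}<1$, then \eqref{eq.gradF} and Step~1 give
\[
-\kappa m\le5\kappa m-\omega_{j,i}-14\kappa m+\kappa m,\quad\text{that is,}\quad-\omega_{j,i}\ge7\kappa m.
\]
Multiply by $1-\xi_{j,i}$, sum over the hidden $i$, and use \eqref{eq.regular} to obtain
\[
7\kappa ma_j\le3\sqrt\ell\,\big(a_j\sqrt{2m}+2m\sqrt{a_j}\big)\le11\sqrt\ell\,m\sqrt{a_j}.
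\]
Hence, $a_j\le3\ell/\kappa^2\le m/8$, and by induction this holds for every $j\in[M]$. It follows that $\|\xi_M-v_M\|_2^2\le a+a_M\le m/4$, so $\psi_k=1$.
\end{proof}

We also need the constants of the instance.

\begin{lemma}\label{lem.constants}
There is an absolute constant $C_1\ge1$ such that, with $\Gamma:=\ell^{C_1}$, \eqref{eq.regular} implies that the functions $F_\nu$ satisfy Assumption~\ref{ass.f} with
\[
L_0=\Gamma\sqrt{NM},\quad\rho_0=\Gamma\sqrt{N/M},\quad\text{and}\quad\Delta_0=\Gamma EM.
\]
If $E=1$, one may take $\rho_0=0$.
\end{lemma}
\begin{proof}
Write $\lesssim$ for an inequality up to a fixed power of $\ell$. Derivatives are taken with respect to the variables $h_j\xi_j$ and measured in Euclidean operator norms, unless indicated otherwise. The function $U$ is quadratic, with $\|\nabla^2U\|_{\row}\le\sqrt{mK}\lesssim\sqrt M$.

Let $B:=\sqrt{NM}$. On the box, $\|\xi_j\|_2\lesssim\sqrt M$, and \eqref{eq.regular} gives $\|A_j^\nu\|_2\lesssim B$. Therefore,
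\[
|V_\nu|\lesssim BM^2,\quad\|\nabla V_\nu\|\lesssim BM,\quad\|\nabla^2V_\nu\|\lesssim B,\quad\text{and}\quad\nabla^3V_\nu=0.
\]
Since $h_M=M$, the $p$th derivative of $\psi_k$ has norm $\Ocal(M^{-p})$ for $p\le3$. By the product rule, the second and third derivatives of $\psi_{k-1}V_\nu^k$ have norms $\lesssim B$ and $\lesssim B/M$, respectively. Each variable occurs in at most two such products, which gives $L_0$ and $\rho_0$.

Finally, $F(0)=0$ and $U\ge0$ on the box. At a minimizer of $F$, Lemma~\ref{lem.kkt} and \eqref{eq.regular} give $|V^k|\lesssim M$ for every $k$. This gives $\Delta_0$.
\end{proof}

\paragraph{What the queries reveal.}
We first study a single stage in a stronger query model. The algorithm is told $v_1$. A query consists of an index $\nu$ and arbitrary vectors $\xi_1,\dots,\xi_M$. The answer consists of $A_j^\nu\xi_{j-1}$ and $(A_j^\nu)^T\xi_j$ for all $2\le j\le M$, which determine the value and gradient of $V_\nu$.

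Let $P_{j,t}^\nu$ be the orthogonal projector onto the span of the vectors $\xi_j$ submitted to component $\nu$ among the first $t$ queries. For a vector $y$ in layer $j$, define the seminorm
\[
|y|_t:=\Big(\frac1N\sum_{\nu=1}^N\|P_{j,t}^\nu y\|_2^2\Big)^{1/2}\le\|y\|_2.
\]
It is nondecreasing in $t$, and it is known before query $t$ is answered. We say that, at time $t$,
\begin{itemize}
\item a coordinate $i$ is \emph{marked} if $|e_i|_t^2\ge m^{-2}$;
\item a layer is \emph{exposed} if at least $\ell$ of its hidden coordinates are marked; and
\item a layer is \emph{open} if at least $\ell$ of its hidden coordinates have $|e_i|_t^2\ge2m^{-2}$.
\end{itemize}
By the triangle inequality,
\begin{equation}\label{eq.closed}
|v_j|_t^2\le(\sqrt\ell+\sqrt2)^2\le3\ell\quad\text{if layer $j$ is not open at time $t$.}
\end{equation}
The following lemma is the core of the lower bound.

\begin{lemma}\label{lem.spread}
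Consider any algorithm that makes at most $MN$ queries in this model. With probability at least $1-2M2^{-\ell}$, the following holds for all $j\ge2$ and all $t$: if layer $j$ is exposed at time $t$, then an adjacent layer is open at time $t-1$.
\end{lemma}
\begin{proof}
Fix $j\ge2$ and a set $S$ of $\ell$ groups in layer $j$. Condition on the random seed of the algorithm and on all hidden coordinates except those in $S$. Stop the run just after it chooses query $t$, and before the answer, if this is its last query or if a layer adjacent to $j$ is open at time $t$. Let $\mathcal E$ be the event that all hidden coordinates in $S$ are marked when the run stops. If the conclusion fails for $j$, then $\mathcal E$ occurs for some $S$. There are at most $Mm^\ell$ pairs $(j,S)$, so it suffices to show that $\Prob[\mathcal E]\le2(2m)^{-\ell}$.

\emph{Step 1: a description of the answers.} Regard the collection of all matrices $A_{j'}^\nu/\sqrt N$ as one vector $A$, with the Frobenius inner product. Given the hidden coordinates, $A$ is Gaussian with identity covariance and mean $\Sigma_0+\sum_i\Sigma_i$. The sum is over the hidden coordinates $i$ in $S$, and $\Sigma_0$ does not depend on them. For every $\nu$, the vector $\Sigma_i$ has the blocks $\lambda e_iv_{j-1}^T/\sqrt N$ and $\lambda v_{j+1}e_i^T/\sqrt N$ in positions $j$ and $j+1$, and is zero elsewhere. (Terms with index $M+1$ are omitted.)

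The first $t$ answers are equivalent to the orthogonal projection of $A$ onto the subspace
\[
\Lcal_t:=\{X:\ (I-P_{j',t}^\nu)X_{j'}^\nu(I-P_{j'-1,t}^\nu)=0\text{ for all }j'\text{ and }\nu\}.
\]
Let $\Pi_t$ project onto the orthogonal complement of $\Lcal_{t-1}$ in $\Lcal_t$. It is determined by the earlier answers. Projections of a standard Gaussian vector onto orthogonal subspaces are independent. By induction on $t$, we may therefore generate the new information in answer $t$ as
\begin{equation}\label{eq.innovation}
\Pi_t\Big(Z_t+\Sigma_0+\sum_i\Sigma_i\Big),
\end{equation}
where $Z_1,Z_2,\dots$ are independent standard Gaussian vectors. Define a second law $\Prob'$ for the hidden coordinates and the run by retaining in \eqref{eq.innovation} only those $i$ that are marked at time $t$.

\emph{Step 2: the event is unlikely under $\Prob'$.} At all times, the sum of $|e_i|_t^2$ over the coordinates of layer $j$ is at most $t/N\le M$. Hence, at most $Mm^2$ of them are ever marked. List them in the order in which they are marked, breaking ties by index, and fix $Z_1,Z_2,\dots$.

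On $\mathcal E$, each hidden coordinate in $S$ has a rank in this list. These $\ell$ ranks determine the hidden coordinates. Indeed, under $\Prob'$ a hidden coordinate in $S$ affects the run only once it has entered the list, so the run can be replayed from the ranks alone. Thus, at most $(Mm^2)^\ell$ of the $K^\ell$ equally likely choices lead to $\mathcal E$, and
\[
\Prob'[\mathcal E]\le(Mm^2/K)^\ell=(2m)^{-2\ell}.
\]

\emph{Step 3: the two laws are close.} Let $\theta_t$ be the sum of the terms $\Pi_t\Sigma_i$ omitted from answer $t$. For a hidden coordinate $i$ in $S$, let $t(i)$ be the last answered query at which $i$ is not marked, or $0$ if there is none. For orthogonal projectors $P$ and $Q$, one has
\[
\|yz^T-(I-P)yz^T(I-Q)\|_F^2\le\|Py\|_2^2\|z\|_2^2+\|y\|_2^2\|Qz\|_2^2.
\]
The layers adjacent to $j$ are not open at time $t(i)$. Therefore, \eqref{eq.closed} gives
\[
\sum_{t\le t(i)}\|\Pi_t\Sigma_i\|^2\le\lambda^2\Big(2m|e_i|_{t(i)}^2+|v_{j-1}|_{t(i)}^2+|v_{j+1}|_{t(i)}^2\Big)\le7\ell\lambda^2.
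\]
The triangle inequality now shows that every run has $\sum_t\|\theta_t\|^2\le\ell^2\cdot7\ell\lambda^2\le1$.

Under $\Prob'$, the likelihood ratio of $\Prob$ to $\Prob'$ is $\exp\big(\sum_t\langle\theta_t,Z_t\rangle-\frac12\sum_t\|\theta_t\|^2\big)$, where $\theta_t$ is determined before $Z_t$ is drawn. Its square is a mean-one exponential martingale times $\exp(\sum_t\|\theta_t\|^2)$, so its second moment is at most $e$. By the Cauchy--Schwarz inequality, $\Prob[\mathcal E]\le(e\,\Prob'[\mathcal E])^{1/2}\le2(2m)^{-\ell}$.
\end{proof}

It follows that the key of a stage cannot be found quickly. Let $G:=\lceil N/m^2\rceil$ and $T_0:=(M-1)G$.

\begin{lemma}\label{lem.key}
For any algorithm in the single-stage model and any fixed $t\le T_0$, the probability that query $t$ satisfies $\|\xi_M-v_M\|_2^2\le m/2$ is at most $2M2^{-\ell}$.
\end{lemma}
\begin{proof}
Modify the algorithm as follows. After the first $t-1$ queries, submit the vector $\xi_M$ from query $t$ to all $N$ components, with zeros in the other layers, and then stop. This uses at most $MN$ queries. Suppose that the conclusion of Lemma~\ref{lem.spread} holds for the modified algorithm. We show that $\|\xi_M-v_M\|_2^2>m/2$.

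Let $o_j$ be the time at which layer $j$ opens, or $\infty$ if it never does. Suppose that $o_j<\infty$, and let $t_j$ be the time at which the layer is first exposed. Some hidden coordinate has $|e_i|^2<m^{-2}$ at time $t_j-1$ and $|e_i|^2\ge2m^{-2}$ at time $o_j$. A query raises this quantity by at most $1/N$, so $o_j\ge t_j-1+G$. Thus, $o_1\ge G$, and for $j\ge2$ some adjacent layer $j'$ has $o_{j'}\le o_j-G$. This implies that $o_j\ge jG$ for all $j$, since otherwise a counterexample with the least $o_j$ would yield one with a smaller value.

In particular, layer $M-1$ is not open at time $t-1<(M-1)G$. The later queries vanish on that layer, so it never opens. By Lemma~\ref{lem.spread}, layer $M$ is never exposed, and hence never open. At the final time, \eqref{eq.closed} gives $|v_M|^2\le3\ell<m/2$. On the other hand, $\xi_M$ then lies in the range of every projector of layer $M$, so $|v_M|^2\ge m-\|\xi_M-v_M\|_2^2$. This proves the claim.
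\end{proof}

We can now prove our main lower bound. Its hypothesis holds for all sufficiently small $\eps$ when the other parameters are fixed.

\begin{theorem}\label{th.random}
There is an absolute constant $C$ with the following property. Let $\Xi:=C\log^C(3D)$, and suppose that $L\Delta/\eps^2\ge\Xi\sqrt N\,J$. Then there are a bounded box of dimension at most $\Xi D^2$ and an initial point for which the following holds. If a randomized algorithm returns $x$ with $r_0(x)\le\eps$ with probability at least $1/2$ on every problem satisfying Assumption~\ref{ass.f}, then in the worst case it makes at least
\[
D^{2/3}J^{1/3}/\Xi
\]
evaluations. The case $\rho=0$ of quadratic objectives is included.
\end{theorem}
\begin{proof}
We first show that an algorithm making fewer than $ET_0$ queries to the random instance \eqref{eq.F} has a small probability of success. Count its output as a further query, pad to $ET_0$ queries, and divide these into $E$ rounds of length $T_0$. Consider a modified run in which the answers in round $k$ are computed with the terms $\psi_{k'-1}V_\nu^{k'}$ deleted for all $k'>k$. Say that a \emph{hit} occurs if some query in some round $k$ has $\|\xi_M^{k'}-v_M^{k'}\|_2^2\le m/2$ for some $k'\ge k$.

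Fix a query in round $k$ and a stage $k'\ge k$, and condition on the data of all other stages. If $k'=k$, the earlier rounds do not depend on stage $k$, and round $k$ can be simulated in the single-stage model. Thus, Lemma~\ref{lem.key} applies. If $k'>k$, the query does not depend on stage $k'$, and Lemma~\ref{lem.key} applies with $t=1$. The probability of a hit is therefore at most $E^2T_0\cdot2M2^{-\ell}\le0.1$.

In the absence of a hit, the deleted terms vanish near every query, so the modified run is the true run. Its output then has $\|\xi_M^E-v_M^E\|_2^2>m/2$. By Lemma~\ref{lem.kkt}, the probability that \eqref{eq.regular} holds and the output has residual at most $1$ is at most $0.1$. By Lemma~\ref{lem.regular}, some fixed instance satisfying \eqref{eq.regular} has success probability at most $1/9$.

It remains to choose the parameters. Let $\ell:=\lceil C_0\log(3D)\rceil$, let $\Gamma$ be as in Lemma~\ref{lem.constants}, and set
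\[
E:=\max\Big\{1,\Big\lfloor\frac{J-1}{3\Gamma}\Big\rfloor\Big\}\quad\text{and}\quad
M:=\Big\lfloor\Big(\frac{L\Delta}{\eps^2\Gamma^2E\sqrt N}\Big)^{2/3}\Big\rfloor.
\]
Then $J/(7\Gamma)\le E\le J$, and the hypothesis gives $M\ge2$ when $C$ is large. Consequently, $Y:=\sqrt N\,M^{3/2}$ satisfies
\[
\frac{L\Delta}{2\eps^2}\le\Gamma^2EY\le\frac{L\Delta}{\eps^2}.
\]
In particular, $EMN\le D$, so $\ell$ is admissible. Since $L_0\Delta_0=\Gamma^2EY$, the first condition in \eqref{eq.scale} holds. If $E=1$, the second holds with $\rho_0=0$. If $E\ge2$, then $E\le\rho\Delta/(3\Gamma L\eps)$, and so
\[
\frac{\rho_0}{L_0^2}=\frac1{\Gamma Y}\le\frac{2\Gamma E\eps^2}{L\Delta}\le\frac{\rho\eps}{L^2}.
\]
The scaled instances thus satisfy Assumption~\ref{ass.f}. Their dimension is $4EM^2m^5\le\Xi D^2$, and
\[
ET_0\ge\frac{EMN}{2m^2}\ge\frac{E^{1/3}D^{2/3}}{3m^2\Gamma^{4/3}}\ge\frac{D^{2/3}J^{1/3}}{\Xi}
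\]
when $C$ is large.
\end{proof}

In these dimensions and for constant $\zeta$, one has $\Lambda=\Ocal(\log(3D))$. The hypothesis also gives $N\le D^{2/3}J^{1/3}$. Hence, Theorems~\ref{th.upper} and~\ref{th.random} agree up to a power of $\log(3D)$.

\begin{remark}\label{rem.mu}
Both lower bounds persist, with adjusted constants, for the task of making $\|\nabla\phi(x)\|_\infty\le\eps$ when $\mu>0$ is sufficiently small. Each construction uses a bounded box and a compact family of instances. If $\mu_k\to0$ and the instances converge, then any limit of points with $r_{\mu_k}\le\eps$ has $r_0\le\eps$ for the limiting instance. Therefore, for all small $\mu$, every point with $r_\mu\le\eps$ satisfies the strict inequality used in the proofs, namely, $y_M>0$ or $\|\xi_M^E-v_M^E\|_2^2<m/2$. If the construction is carried out with $\Delta/2$, then the interior point $x_1=\mu\ones$ has gap at most $\Delta$ for all small $\mu$. The rest of each proof is unchanged.
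\end{remark}

\section{Conclusion}\label{sec.conclusion}

We have determined, up to logarithmic factors, how many gradients are needed to reach $\infty$-norm stationarity in smooth bound-constrained finite-sum optimization. As $\eps\to0$, the deterministic complexity is of order $N\eps^{-2}$. The randomized complexity is of order $N^{2/3}\eps^{-5/3}$, or $N^{2/3}\eps^{-4/3}$ for quadratics, and an interior-point method attains it regardless of the barrier parameter. We do not know whether the randomized exponents can be lowered under spectral-norm smoothness, whether the bound in Theorem~\ref{th.online} is optimal, or whether entrywise Hessian estimates give similar savings under general inequality constraints.

\end{document}
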